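# When Can Observational Data Show That a Treatment Has an Effect? A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ternary test of a causal query is useful only if some observational distribution calls for a verdict other than "unidentifiable". We characterize the causal diagrams for which observational data can ever refute that a binary treatment has zero average effect. A polynomial-time algorithm sorts all acyclic diagrams with hidden confounders into three types. When mediators are real-valued, the Manski bounds are always sharp in the first type. In the second, data can show that the effect is arbitrarily small, but never that it is nonzero. In the third, data can show that it is arbitrarily close to one, through an explicit test that is valid at every sample size. The negative statements hold whatever further effects of the variables and confounders are recorded. The positive statements need at most one proxy per confounder, and none if the treatment's district has a single confounder. For mediators with $k$ levels, the criterion separates constant from $\Omega(k)$ sample complexity. In contrast, deciding refutability at a fixed $k$ is NP-hard.

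## 1 Introduction

Bhadane et al. (2026) split the observational distributions of a causal model class into three regions: those that imply a causal null hypothesis, those that refute it, and those that leave it undecided. They characterize the error guarantees of three-outcome tests through the topology of these regions. An earlier question is whether the first two regions contain anything. If they are empty, no amount of data will help.

Consider the hypothesis that a treatment has no average effect. When treatment and outcome are confounded and nothing else is measured, the sharp bounds always contain zero. An instrument or a front-door mediator can remove zero from the bounds. Which other designs can? For point identification the corresponding question has a complete graphical answer. To our knowledge, none is available for testability.

We give such an answer. The obstruction is a *monitor*: a variable whose inputs suffice to work out the treatment that a unit would naturally have taken. A monitor may notice an intervention. It can then behave in a way that observational data do not constrain, and cancel the effect. An effect is testable when a change of treatment can reach the outcome without any monitor noticing, and one pass through the diagram decides whether this is possible.

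The result is a zero–one law (Theorem 8). Either no observational study of the system can refute the null, or some study can certify nearly the largest possible effect. The test in the second case combines binomial confidence bounds and needs no compactness assumption.

### 1.1 Related Work

Point identification was characterized by Tian and Pearl (2002), Shpitser and Pearl (2006), and Huang and Valtorta (2006). Sharp bounds for particular diagrams go back to Manski (1990) and Balke and Pearl (1997). For general discrete diagrams, Finkelstein and Shpitser (2020) derive valid bounds, while Zhang et al. (2022) and Duarte et al. (2024) obtain sharp ones by polynomial programming. Sachs et al. (2026) derive complete observable constraints for a class of diagrams. Bellot (2026) characterizes when sharp bounds reduce to a linear program, for districts with at most two confounders. These works do not characterize the diagrams whose bounds exclude zero at *some* distribution. Pearl (1995) and Evans (2012) give testable implications of a missing edge, which is a different null hypothesis.

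We borrow several ideas. That a variable can recompute a parent whose inputs it shares underlies a graph transformation of Henson et al. (2014); see also Evans (2016). Merging parallel worlds with equal inputs appears in Shpitser and Pearl (2007), and our algorithm is a form of congruence closure (Nelson and Oppen, 1980). Our inequalities combine Manski's argument with the factorization of Tian and Pearl (2002). The use of rarely seen values to carry information recalls the impossibility results of Shah and Peters (2020) and Gunsilius (2021).

## 2 Partial Identification: Need for a Graphical Criterion

A *diagram* $G$ consists of a finite directed acyclic graph of observed variables, a finite set of *confounders*, and for each variable $v$ a nonempty set $U(v)$ of confounders that affect it. An unconfounded variable has a confounder to itself. A model $M\in\mathbb M(G)$ has independent standard Borel exogenous variables $\xi_u$, one per confounder, and measurable structural equations
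$$V_v=f_v\big(V_{\mathrm{pa}(v)},\xi_{U(v)}\big).$$
Private noise for $v$ can be stored as an extra coordinate of any $\xi_u$ with $u\in U(v)$. The models whose causal graph is a subgraph of a given mixed graph, as in Bhadane et al. (2026), correspond to one confounder per maximal bidirected clique.

The treatment $X$ and the outcome $Y$ are binary, and $X$ is a proper ancestor of $Y$. A value of $\xi$ determines a *natural run* of the equations and a run under $\mathrm{do}(X=x)$, whose outcome is $Y_x$. Write $P_M$ for the observational distribution, and put
$$\tau(M)=\Pr(Y_1=1)-\Pr(Y_0=1),\qquad \Theta(P)=\{\tau(M):M\in\mathbb M(G),\ P_M=P\}.$$
We only consider distributions $P$ with $\Theta(P)\ne\emptyset$. For the null hypothesis $\tau=0$, the three regions are
$$R_0=\{P:\Theta(P)=\{0\}\},\qquad R_1=\{P:0\notin\Theta(P)\},$$
and the remainder $R_2$.

A ternary test $\phi_n$ maps $n$ independent observations to $\{0,1,2\}$. Its *power* at $P$ is $P^n(\phi_n=1)$. It has *level* $\alpha$ if this is at most $\alpha$ on $R_0\cup R_2$, that is, if it controls the $(1,0)$- and $(1,2)$-errors. We ask when $R_1$ is nonempty, and when a test can have power above its level.

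## 3 Preliminaries

Let $\mathrm{An}(v)$ denote the ancestors of $v$, including $v$, and let $A=\mathrm{An}(Y)$. A *mediator* is a variable other than $X$ and $Y$ on a directed path from $X$ to $Y$. Except in Proposition 10(ii), every variable other than $X$ and $Y$ has a standard Borel state space with at least $|A|+1$ values.

Since $Y_x=Y$ whenever $X=x$, we always have the Manski bounds
$$\Theta(P)\subseteq[-P(X\ne Y),\,P(X=Y)].\tag{1}$$

An *extension* of $G$ adds observed variables without changing the parents or confounders of the old ones. The new variables may depend on any old variables and confounders. An extension therefore describes a larger study of the same causal system.

The *district* $D$ consists of the variables joined to $X$ by a chain in $A$ whose consecutive members share a confounder. It includes $X$. A confounder is *partial* if it affects some but not all members of $D$. A *proxy* of a confounder $u$ is a parentless variable $r\notin A$ with $U(r)=\{u\}$. We assume nothing about how informative a proxy is.

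**Definition 1 (Anchored diagram).** $G$ is *anchored* if every partial confounder has a proxy.

If $D$ has a single confounder, then $G$ is anchored, whatever the confounding elsewhere. Every diagram has an anchored extension.

## 4 Testability of a Causal Effect

### 4.1 Monitors and Types

For $w\in A$, define a set $K_w$ of proper ancestors of $w$ recursively, in topological order:
$$v\in K_w\iff U(v)\subseteq U(w)\ \text{ and }\ \mathrm{pa}(v)\subseteq K_w\cup\mathrm{pa}(w).\tag{2}$$
These are the variables whose equations $w$ can evaluate from its own inputs.

**Definition 2 (Monitor).** A variable $w\in A$ is a *monitor* if $X\in K_w$.

Every monitor lies in $D$ and is a proper descendant of $X$. Let $\mathcal W$ be the set of monitors, and call the elements of $\{\mathsf{obs},\mathsf{do}\}\cup\mathcal W$ *worlds*. They represent the natural run, the intervened run, and the run that each monitor reconstructs. For $v\in A$, put
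$$I_v=\{\mathsf{obs},\mathsf{do}\}\cup\{w\in\mathcal W:v\in K_w\cup\mathrm{pa}(w)\},$$
$$J_v=\{\mathsf{obs},\mathsf{do}\}\cup\{w\in\mathcal W:v\in K_w\},$$
except that $\mathsf{do}$ is removed from $J_X$. The worlds in $I_v$ assign a value to $v$, and those in $J_v$ obtain it from the equation of $v$. Note that $J_v\subseteq I_p$ for every $p\in\mathrm{pa}(v)$.

A family $(\approx_v)_{v\in A}$ of equivalence relations on the worlds is *closed* if each world outside $I_v$ is a singleton class of $\approx_v$, and the following rules hold:

- **(a)** If $i,j\in J_v$ and $i\approx_p j$ for every $p\in\mathrm{pa}(v)$, then $i\approx_v j$.
- **(b)** If $w\in\mathcal W$ and $v\in\mathrm{pa}(w)$, then $w\approx_v\mathsf{do}$.

> **Algorithm 1: Type of a diagram**
> 1. Compute the sets $K_w$ and the monitors.
> 2. Visit $v\in A$ in topological order. Starting from singletons, merge the classes required by (a) and (b). Call the resulting relation $\sim_v$.
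> 3. Return **type I** if some monitor is a child of $X$. Otherwise return **type II** if $\mathsf{obs}\sim_Y\mathsf{do}$, and **type III** if not.

The algorithm runs in polynomial time and computes the finest closed family. Extending $G$ does not change its output.

**Lemma 3.** *In any closed family, all worlds other than $\mathsf{do}$ are equivalent at $X$. Moreover, $\mathsf{obs}\sim_X\mathsf{do}$ exactly in type I, and in that case $\mathsf{obs}\sim_Y\mathsf{do}$.*

*Proof.* By induction, $I_v$ is a single class at each proper ancestor $v$ of $X$: rule (a) merges $J_v$, and rule (b) adds the rest. Rule (a) then merges $J_X$, which contains every world except $\mathsf{do}$. Only rule (b) can merge $\mathsf{do}$ with $J_X$, and it applies exactly in type I. In that case, induction with rule (a) gives $\mathsf{obs}\sim_v\mathsf{do}$ for all $v\in A$. ∎

### 4.2 Necessity of the Criterion

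**Lemma 4.** *Let $G$ have type I or II, and let $M\in\mathbb M(G)$. Choose two distinct values $s^v_0,s^v_1$ for each mediator $v$. Then some $M'\in\mathbb M(G)$ has $\tau(M')=0$ and*
$$d_{TV}(P_M,P_{M'})\le\sum_{v\text{ mediator}}P_M\big(V_v\in\{s^v_0,s^v_1\}\big).\tag{3}$$
*If $G$ has type I and the right side is zero, then equality holds in (1) at $P_M$.*

*Proof.* First change each mediator's equation so that the outputs $s^v_0,s^v_1$ are replaced by a third value. The natural run changes only if one of these values occurred in it, which accounts for (3). We may therefore assume that the equations never produce these values, and construct $M'$ with $P_{M'}=P_M$.

*Reconstruction.* Let $w$ be a monitor that receives parent values $y$. For $v\in K_w$, in topological order, it can compute
$$r^w_v=f_v\big(z^w_{\mathrm{pa}(v)},\xi_{U(v)}\big),\qquad\text{where } z^w_p=\begin{cases}y_p&p\in\mathrm{pa}(w),\\ r^w_p&p\in K_w\setminus\mathrm{pa}(w).\end{cases}$$
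By (2), this uses only inputs of $w$. Say that $w$ *passes* if $r^w_p=y_p$ for all $p\in K_w\cap\mathrm{pa}(w)$. In a natural run every monitor passes. Under an intervention on $X$, the value $r^w_X$ is still the natural treatment, because the proper ancestors of $X$ are unaffected.

*If every monitor passes in the run of $M$ under $\mathrm{do}(X=x)$, then $Y_x=Y$.* To see this, let $z^{\mathsf{obs}}$ and $z^{\mathsf{do}}$ be the natural and intervened runs. Since the monitors pass,
$$z^i_v=f_v\big(z^i_{\mathrm{pa}(v)},\xi_{U(v)}\big)\quad\text{for all }i\in J_v.$$
We show by induction on $v$ that $z^i_v=z^j_v$ whenever $i,j\in I_v$ and $i\sim_v j$. A merge by rule (a) joins worlds with equal arguments of $f_v$. A merge by rule (b) joins worlds that agree by the definition of $z^w$. This completes the induction, and $\mathsf{obs}\sim_Y\mathsf{do}$ gives $Y_x=Y$.

*The new model.* Each mediator, and also $Y$, may raise an *alarm* in $\{0,1\}$:

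- It raises alarm $a$ if some mediator $p$ among its parents has value $s^p_a$, with ties broken arbitrarily.
- Otherwise, if it is a monitor $w$ that does not pass, it raises alarm $1-r^w_X$.

A mediator $v$ with alarm $a$ outputs $s^v_a$. If $Y$ has alarm $a$, it outputs a fresh $\mathrm{Bernoulli}(\pi_a)$ variable. In all other cases the original equations apply. This defines $M'\in\mathbb M(G)$. No natural run raises an alarm, so $P_{M'}=P_M$.

Now consider $M'$ under $\mathrm{do}(X=x)$. If the natural treatment is $x$, there is no alarm. If it is $1-x$, every alarm equals $x$. Alarms are passed along directed paths in $A$, so any alarm reaches $Y$. Let $F_x$ be the event that an alarm occurs. Outside $F_x$, the run is that of $M$ and every monitor passes, so the outcome is the natural $Y$. Hence
$$\Pr\nolimits_{M'}(Y_x=1)=\Pr(Y=1,\,F_x^c)+\pi_x\Pr(F_x).\tag{4}$$
Choose $\pi_x=\Pr(Y=1\mid F_x)$, arbitrarily if $\Pr(F_x)=0$. Then (4) equals $\Pr(Y=1)$ for both values of $x$, so $\tau(M')=0$.

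In type I, a monitor compares $x$ directly with the natural treatment, so $F_x=\{X\ne x\}$. Letting $(\pi_0,\pi_1)$ range over $[0,1]^2$ in (4) then gives the whole interval (1). ∎

## 5 Constructing Ternary Tests: Combining Binomial Bounds

For the converse, we construct data that nearly determine one entire intervened run. Each mechanism must be observed on the inputs it would receive in that run, in circumstances independent of its own confounders. Different mechanisms may need different circumstances. A closed family ensures that these requirements are compatible.

**Lemma 5.** *Let $G$ be anchored, and let $\approx$ be a closed family with $\mathsf{obs}\not\approx_X\mathsf{do}$. Put $\theta=0$ if $\mathsf{obs}\approx_Y\mathsf{do}$, and $\theta=1$ otherwise. There are observable events $B_1,C_1,\dots,B_N,C_N$ such that*
$$\Delta(P)=\sum_{j=1}^N P(B_j\mid C_j),$$
*with a term read as $1$ when $P(C_j)=0$, has the following properties.*

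1. *$|\tau(M)-\theta|\le\Delta(P_M)$ for every $M\in\mathbb M(G)$.*
2. *For every $\varepsilon>0$, some $M\in\mathbb M(G)$ has finitely supported $P_M$ and $\Delta(P_M)<\varepsilon$.*

*Proof.* Let $L$ contain one proxy of each partial confounder. The other confounders of $D$ affect all of $D$. Thus for $v,w\in D$,
$$U(v)\subseteq U(w)\iff\text{every partial confounder of }v\text{ lies in }U(w).\tag{5}$$
Number $\mathsf{obs}$ as $0$, $\mathsf{do}$ as $1$, and the variables of $A\setminus\{X\}$ as $2,\dots,|A|$. We use these numbers as values. The *name* of an equivalence class is its smallest member.

**Step 1: configurations.** Let $x^0$ be the all-zero configuration on $A\cup L$. Let $t$ be zero on $L$, and for $v\in A$ let $t_v$ be the name of the $\approx_v$-class of $\mathsf{do}$. Then $t_X=1$ and $t_Y=\theta$.

For each $w\in A\setminus\{X\}$, define a configuration $x^w$ on $\mathrm{An}(w)\cup L$. If $w\notin D$, or $w$ is not a descendant of $X$, let $x^w$ be the restriction of $t$. Otherwise:

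- Put $x^w_w=t_w$.
- Give the proxy of $u$ the value $0$ if $u\in U(w)$, and the value $w$ if not.
- If $w$ is a monitor, give each proper ancestor $v$ of $w$ the name of the $\approx_v$-class of $w$.
- If $w$ is not a monitor, give the value $w$ to the proper ancestors of $X$ outside $K_w\cup\mathrm{pa}(w)$. Give every other proper ancestor $v$ of $w$ the value $t_v$.

In every case,
$$x^w\text{ agrees with }t\text{ on }\mathrm{pa}(w)\cup\{w\}.\tag{6}$$
For monitors this is rule (b). All values assigned to $X$ are binary by Lemma 3, and those assigned to $Y$ are binary by construction.

**Step 2: the configurations obey common equations.** The *inputs* of $v\in A$ in a configuration are the values of its parents and of the proxies of its partial confounders. We claim that there is a function $g_v$ mapping inputs to the value of $v$ in the following configurations:

- for $v\notin D$, in $x^0$ and $t$;
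- for $v\in D$, in all configurations defined at $v$, omitting $t$ and its restrictions when $v=X$.

Call a configuration *regular at $v$* if its proxy inputs are zero and, on $\mathrm{pa}(v)\cup\{v\}$, it consists of the class names of one world in $J_v$. By rule (a), regular configurations with equal inputs have equal values at $v$. It therefore suffices to show that each listed configuration is either regular or has inputs shared by no other. The configuration $x^0$ is regular, and so is $t$ for $v\ne X$. It remains to treat $x^w$ at $v\in D$, where $w\in D$ is a proper descendant of $X$.

Suppose that $w$ is a monitor. At $v=w$, the configuration has the inputs and value of $t$. At $v\in K_w$, it is regular by (5). At any other $v$, (2) and (5) give either a proxy input with value $w$ or a parent $p\notin K_w\cup\mathrm{pa}(w)$. In the second case, $\{w\}$ is a singleton class at $p$. Either way, an input has the value $w$ in a position where no other configuration has it.

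Suppose that $w$ is not a monitor. The value $w$ then occurs in no other configuration, so assume that it is absent from the inputs of $v$. These inputs equal those in $t$. If $v=X$ or $x^w_v=w$, then $v\in\mathrm{An}(X)\setminus K_w$. By (2) and (5), a proxy input or a parent of $v$ would then have value $w$, a contradiction. Hence $v\ne X$ and $x^w_v=t_v$, so the configuration is regular.

This proves the claim. Set $g_v=0$ on all other inputs.

**Step 3: the inequality.** For $w\in A\setminus\{X\}$, put
$$S_w=\begin{cases}\mathrm{An}(w)\setminus D&w\notin D,\\ (\mathrm{An}(w)\cap D)\cup\{r\in L:U(r)\subseteq U(w)\}&w\in D.\end{cases}$$
Order $\mathrm{An}(w)\cup L$ by listing $L\setminus S_w$ first, then $L\cap S_w$, and then $\mathrm{An}(w)$ topologically. Let $C_{w,v}$ be the event that all variables before $v$ agree with $x^w$. Define
$$\Delta(P)=P\big((X,Y)\ne(0,0)\big)+\sum_{w\in A\setminus\{X\}}\ \sum_{v\in S_w}P\big(V_v\ne x^w_v\mid C_{w,v}\big).\tag{7}$$

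Fix any $M\in\mathbb M(G)$, write $P=P_M$, and let
$$E_{w,v}=\big\{f_v(x^w_{\mathrm{pa}(v)},\xi_{U(v)})=x^w_v\big\}.$$
We claim that
$$\Pr(E_{w,w}^c)\le\sum_{v\in S_w}P\big(V_v\ne x^w_v\mid C_{w,v}\big).\tag{8}$$
This is trivial if a conditioning event is null, so assume that none is. Every initial segment of the order contains the parents of its members. Hence $C_{w,v}$ is the intersection of the events $E_{w,v'}$ with $v'$ before $v$. The events indexed by $D\cup L$ are independent of those indexed by $A\setminus D$, because the two sets share no confounder. The chain rule gives
$$\prod_{v\in S_w}P\big(V_v=x^w_v\mid C_{w,v}\big)=\Pr\Big(\bigcap_{v\in S_w}E_{w,v}\ \Big|\ F\Big),$$
where $F$ is the sure event if $w\notin D$, and $F=\bigcap_{r\in L\setminus S_w}E_{w,r}$ if $w\in D$. The event $F$ depends only on confounders outside $U(w)$, so it is independent of $E_{w,w}$. Since $w\in S_w$, the product is at most $\Pr(E_{w,w})$. This implies (8).

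By (6), on $\bigcap_w E_{w,w}$ the run under $\mathrm{do}(X=1)$ equals $t$ on $A$. Thus $\Pr(Y_1\ne\theta)$ is at most the double sum in (7). Also, $\Pr(Y_0=1)$ is at most the first term. Property 1 follows.

**Step 4: a model with small $\Delta$.** Fix $\delta\in(0,1)$. Give each partial confounder a label that is $0$ with probability $1-\delta$ and otherwise uniform on $\{0,\dots,|A|\}$. Its proxy in $L$ equals this label. Each $v\in A$ evaluates $g_v$ on its parents and on the labels of its partial confounders. Independently, with probability $\delta$, its output is replaced by a uniform value in $\{0,\dots,|A|\}$, or in $\{0,1\}$ for $X$ and $Y$. All remaining variables are constant.

Every conditioning event in (7) has positive probability. By Step 2, each term with $v\in A$ is at most $\delta$. The same holds for $v\in L\cap S_w$, where $x^w_v=0$. If all labels are zero and no output is replaced, the run is $x^0$. The first term is therefore at most $(|A|+|L|)\delta$. Letting $\delta\to0$ proves property 2. ∎

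For an anchored diagram of type III, apply Lemma 5 to $\sim$, so that $\theta=1$. The null hypothesis then implies the observable inequality $\Delta(P)\ge1$.

> **Algorithm 2: Ternary test for an anchored diagram of type III**
> 1. Let $n_j$ count the observations in $C_j$. If some $n_j=0$, output $2$.
> 2. Let $\hat p_j$ be the fraction of those observations that lie in $B_j$. Output $1$ if
> $$\sum_{j=1}^N\Big(\hat p_j+\sqrt{\tfrac{\log(N/\alpha)}{2n_j}}\Big)<1,$$
> and output $2$ otherwise.

**Lemma 6.** *Algorithm 2 has level $\alpha$ for every $n$. Its power tends to one at every $P$ with $\Delta(P)<1$.*

*Proof.* Given $n_j>0$, the count $n_j\hat p_j$ is binomial. By Hoeffding's inequality, the $j$-th summand falls below $P(B_j\mid C_j)$ with probability at most $\alpha/N$. Since $\Delta\ge1$ on $R_0\cup R_2$, a union bound gives the level. If $\Delta(P)<1$, every $C_j$ has positive probability, and the statistic converges almost surely to $\Delta(P)$. ∎

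Here the output $2$ means that no verdict was reached. We do not claim consistency on all three regions.

### 5.1 Completeness of the Criterion

**Theorem 7 (Trichotomy).** *Let the mediators be real-valued.*

1. *In type I, $\Theta(P)$ is the Manski interval (1) for every $P$. In particular, $R_0=R_1=\emptyset$.*
2. *In type II, $0\in\Theta(P)$ for every $P$. If $G$ is anchored, then for every $\varepsilon>0$ some $P$ has $\Theta(P)\subseteq[-\varepsilon,\varepsilon]$.*
3. *In type III, if $G$ is anchored, then for every $\varepsilon>0$ some $P$ has $\Theta(P)\subseteq[-\varepsilon,\varepsilon]$, and some $P$ has $\Theta(P)\subseteq[1-\varepsilon,1]$.*

*Proof.* A real random variable has at most countably many atoms, so the right side of (3) can be made zero. Lemma 4 then gives the statements about every $P$.

Outside type I, keep the relation $\sim_X$ and make $I_v$ a single class for every $v\ne X$. This family is closed, separates $\mathsf{obs}$ from $\mathsf{do}$ at $X$ by Lemma 3, and has $\theta=0$. In type III, the family $\sim$ has $\theta=1$. Apply Lemma 5 to these two families. ∎

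**Theorem 8 (Completeness).** *Let $G$ be any diagram with real-valued mediators. The following are equivalent.*

1. *$G$ has type III.*
2. *In some extension of $G$, the region $R_1$ is nonempty.*
3. *In some extension of $G$, some test has power above its level at some distribution.*
4. *In every anchored extension of $G$, and for every $\varepsilon\in(0,1)$, there is a distribution with $\Theta(P)\subseteq[1-\varepsilon,1]$ at which the power of Algorithm 2 tends to one.*

*In particular, if $G$ is anchored, its own region $R_1$ is nonempty exactly when it has type III.*

*Proof.* Extensions preserve the type. Lemmas 5 and 6 give $1\Rightarrow4$. An anchored extension exists, so $4\Rightarrow3$. The definition of level gives $3\Rightarrow2$, and Theorem 7 gives $2\Rightarrow1$. ∎

### 5.2 Categorical Mediators and Computational Complexity

For categorical mediators, the criterion decides whether the required sample size must grow with the number of levels.

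**Theorem 9.** *Suppose that each of the $m$ mediators has at least $k$ values.*

1. *In types I and II, every level-$\alpha$ test based on $n$ observations has power at most $\alpha+2mn/k$ at every distribution. If the mediators have infinitely many values, its power is at most $\alpha$.*
2. *For an anchored diagram of type III and any $\alpha,\beta\in(0,1)$, there are a distribution and a sample size, neither depending on $k$, at which Algorithm 2 has power at least $1-\beta$.*

*Proof.* Among $k$ values, the two least likely have total probability at most $2/k$. Lemma 4 therefore gives a null distribution within $2m/k$ of $P$ in total variation. The $n$-fold products are within $2mn/k$. For infinite state spaces, let $k\to\infty$. Part 2 follows from Lemmas 5 and 6, whose construction uses at most $|A|+1$ values per variable. ∎

The next result, proved in Appendix A, limits two possible improvements. Unless $\mathrm{NL}=\mathrm P$, Algorithm 1 cannot be replaced by a reachability condition such as d-separation. Unless $\mathrm P=\mathrm{NP}$, there is no efficient exact criterion for a fixed number of levels.

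**Proposition 10.** *The following hold even for anchored diagrams.*

*(i) Deciding whether a diagram has type III is P-complete under logarithmic-space reductions.*

*(ii) Fix $k\ge2$, and give every variable other than $X$ and $Y$ exactly $k$ levels. Deciding whether $R_1\ne\emptyset$ is NP-hard.*

## 6 Applications to Testing Causal Queries

### 6.1 Familiar Designs

In each row below, one confounder affects the listed variables and all other variables are unconfounded. Every diagram is therefore anchored without proxies.

| Design | Directed edges | Confounded | Monitors | Type |
|---|---|---|---|---|
| Confounded treatment | $X\to Y$ | $X,Y$ | $Y$ | I |
| Instrument | $Z\to X\to Y$ | $X,Y$ | none | III |
| Invalid instrument | $Z\to X\to Y,\ Z\to Y$ | $X,Y$ | $Y$ | I |
| Front door | $X\to W\to Y$ | $X,Y$ | $Y$ | III |
| Instrument for the first link | $Z\to X\to W\to Y,\ Z\to Y$ | $X,W,Y$ | $Y$ | II |
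| One instrument per link | previous row and $Z'\to W$ | $X,W,Y$ | $Y$ | III |

### 6.2 Testing Without a Valid Instrument or a Front Door

In the fifth row, $Y$ can reconstruct both $X$ and $W$. At $W$, rule (a) merges its world with $\mathsf{obs}$, and rule (b) merges it with $\mathsf{do}$. Data can show that $X$ barely moves $W$, and hence barely moves $Y$. With $W$ real-valued, they can never establish a nonzero average effect on $Y$.

In the last row, $Z'$ prevents $Y$ from reconstructing $W$. Neither $Z$ nor $Z'$ is a valid instrument for the effect of $X$ on $Y$, and the only mediator is confounded with both. Nevertheless,
$$\begin{aligned}\tau\ \ge\ 1&-P\big((Z,Z')\ne(0,0)\big)-P\big((X,Y)\ne(0,0)\big)\\&-P\big((X,W)\ne(1,1)\mid Z=1,Z'=0\big)\\&-P\big((W,Y)\ne(1,1)\mid Z=0,Z'=1\big).\end{aligned}$$
Indeed, the first conditional probability bounds the chance that $W$ fails to respond to $(X,Z')=(1,0)$ with $1$. The second bounds the chance that $Y$ fails to respond to $(W,Z)=(1,0)$ with $1$. A union bound, as in Step 3, gives the inequality. Its right side approaches one when $X=Z$, $Y=W=\max(X,Z')$, and $Z,Z'$ are independent bits that are rarely $1$.

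## 7 Discussion

The type of a diagram says, before any data are collected, whether an observational study of the system could refute a zero average effect. Two limits of the result should be kept in mind.

First, for a fixed diagram that is not anchored, type III is necessary but not sufficient. Take $C\to X\to Y$ and $C\to Y$, with one confounder of $C,X$ and another of $X,Y$. There are no monitors, so the type is III. Yet every distribution of $(C,X,Y)$ also arises when the first confounder affects only $C$, and that diagram has type I. The null becomes refutable once proxies are recorded. We do not give an exact criterion for unanchored diagrams in which nothing further may be recorded.

Second, the impossibility proof uses mediator values that are rare in the observed population. Restrictions on counterfactual values, or a small known number of levels, can restore testability. Theorem 9 and Proposition 10(ii) describe the statistical and computational cost of relying on the latter. Multivalued and sequential treatments remain open.

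## References

- Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA*.
- Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Bhadane, S., Mooij, J. M., Boeken, P. and Zoeter, O. (2026). Testing partially-identifiable causal queries using ternary tests. arXiv:2602.23020.
- Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA*.
- Evans, R. J. (2012). Graphical methods for inequality constraints in marginalized DAGs. *IEEE MLSP*.
- Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*.
- Finkelstein, N. and Shpitser, I. (2020). Deriving bounds and inequality constraints using logical relations among counterfactuals. *UAI*.
- Greenlaw, R., Hoover, H. J. and Ruzzo, W. L. (1995). *Limits to Parallel Computation*. Oxford University Press.
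- Gunsilius, F. (2021). Nontestability of instrument validity under continuous treatments. *Biometrika*.
- Henson, J., Lal, R. and Pusey, M. F. (2014). Theory-independent limits on correlations from generalized Bayesian networks. *New Journal of Physics*.
- Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.
- Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*.
- Nelson, G. and Oppen, D. C. (1980). Fast decision procedures based on congruence closure. *JACM*.
- Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.
- Sachs, M. C., Gabriel, E. E., Evans, R. J. and Sjölander, A. (2026). Deriving complete constraints in hidden variable models. arXiv:2601.11242.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*.
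- Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- Shpitser, I. and Pearl, J. (2007). What counterfactuals can be tested. *UAI*.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Zhang, J., Tian, J. and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## Appendix A: Proof of Proposition 10

In both reductions, each variable $v$ has a confounder $u_v$ that affects $v$ and only those other variables specified below. Adding proxies makes the diagrams anchored and changes neither argument.

### A.1 Proof of (i)

Algorithm 1 gives membership in P. For hardness, we use the P-completeness of evaluating a layered monotone circuit in which each gate has two inputs from the preceding layer (Greenlaw et al., 1995). An AND gate with identical inputs is treated as an OR gate.

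Start with the circuit as a directed graph, and make $X$ a parent of its true input nodes. Add the following variables:

- For each AND gate $g$ and each input $a$ of $g$, a variable $w_{g,a}$ with parents $g,a$. It is also affected by $u_X$, and by $u_h$ for every circuit node $h\ne a$.
- A variable $d$ with parent $X$.
- A variable $B$ whose parents are $d$ and all the $w_{g,a}$. It is affected by every confounder except $u_Y$.
- The outcome $Y$, whose parents are $B$ and the output gate.

The monitors are $B$ and those $w_{g,a}$ that descend from $X$. Call a variable $v$ *live* if $\mathsf{obs}\not\sim_v\mathsf{do}$. No monitor is a child of $X$, so $X$ is live.

The set $K_B$ contains every proper ancestor of $B$. By rule (a), the world $B$ is equivalent to $\mathsf{obs}$ at each of them. By rule (b), no parent of $B$ is live, so $B$ is not live. Hence $Y$ is live exactly when the output gate is.

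The set $K_{w_{g,a}}$ contains every proper ancestor of $w_{g,a}$ except $a$. By layering, the world $w_{g,a}$ is equivalent to $\mathsf{obs}$ at each member of this set other than $g$, and at that member's parents. It is equivalent to $\mathsf{do}$ at $a$, but does not belong to $J_a$.

Consequently, an input node or an OR gate is live exactly when one of its parents is. Now let $g$ be an AND gate with inputs $a,b$ that descends from $X$. At $g$, rule (b) merges $\mathsf{do}$ with $w_{g,a}$ and $w_{g,b}$. Rule (a) merges $w_{g,a}$ with $\mathsf{obs}$ exactly when $a$ is not live, and likewise for $b$. It merges $\mathsf{do}$ directly with $\mathsf{obs}$ only when neither is live. Thus $g$ is live exactly when both inputs are. Gates that do not descend from $X$ are false and not live.

By induction, the diagram has type III exactly when the circuit outputs true. ∎

### A.2 Proof of (ii)

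Given a 3-CNF formula, introduce parentless variables $X$ and $Z$, together with the following variables:

- A *clause layer* $\{c_{j,\ell}:\ell\text{ a literal of clause }j\}$ for each clause $j$. The first layer has parent $X$. Every node of a later layer has the whole preceding layer as parents.
- A *literal layer* $\{a_i,a_{\neg i}\}$ for each Boolean variable $i$. These layers are connected in the same way, starting from $Z$.
- A variable $B$ whose parents are the last clause layer and the last literal layer.
- For each $c_{j,\ell}$, a variable $w_{j,\ell}$ with parents $c_{j,\ell}$ and $a_{\neg\ell}$. It is also affected by $u_X$, and by $u_c$ for every clause node $c$.
- A variable $H$ whose parents are $B$, all clause nodes and all the $w_{j,\ell}$. It is affected by every confounder except $u_Z$ and $u_Y$.
- The outcome $Y$, with parents $H$ and $Z$.

*Suppose that the formula is unsatisfiable.* Take any model. Each $w_{j,\ell}$, and also $H$, can compute the natural values of all clause nodes. Say that a clause node *deviates* if its value is not the natural one. Modify $w_{j,\ell}$ to output the value of $a_{\neg\ell}$ whenever $c_{j,\ell}$ deviates. Since $H$ sees which clause nodes deviate, it can recover the natural value of every $w_{j,\ell}$.

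If some clause layer has no deviation, then neither does any later layer, and $B$ has its natural value. Otherwise, choose a deviating node in each layer. Since the formula is unsatisfiable, two of the chosen literals are complementary. Thus $H$ learns an entire literal layer. From it, $H$ computes the later literal layers and the natural value of $B$.

We may therefore modify $H$ to output its natural value under either intervention. Natural runs are unchanged and $Y_0=Y_1$. Hence $R_1=\emptyset$.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment and a true literal $\ell_j$ in each clause. Let $X\sim\mathrm{Bernoulli}(1/4)$, and let $Z$ be uniform on its $k$ levels. Set $c_{j,\ell_j}=X$, set $a_\ell=Z$ for each true literal $\ell$, and set $B=Z(1-X)$. Let $H=B$ when $X=0$, and let $H$ be a fresh uniform value when $X=1$. Put $Y=\mathbf 1\{H\ne Z\}$, and set all other variables to zero. The diagram realizes this distribution by copying $X$ and $Z$ along the chosen nodes.

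Consider any model that induces it. The clause nodes, the literal nodes and $B$ depend on $\xi_{u_X}$ only through $X$. Under $\mathrm{do}(X=1)$, they therefore have their conditional law given $X=1$. In particular, $B$ and the clause nodes are almost surely constant.

For $\ell\ne\ell_j$, the variable $w_{j,\ell}$ receives its natural inputs and outputs zero. The variable $w_{j,\ell_j}$ has constant parent values. So under this intervention, $H$ is almost surely a function of confounders other than $u_Z$ and $u_Y$, and is independent of $Z$.

Every pair $(h,z)$ has positive observational probability, and $Y$ is unconfounded. Its mechanism therefore equals $\mathbf 1\{h\ne z\}$ almost surely. It follows that $\Pr(Y_1=1)=1-1/k\ge1/2$, whereas $\Pr(Y_0=1)\le P(X=1)=1/4$. Thus $\tau\ge1/4$, and $R_1\ne\emptyset$. ∎
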